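\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proofof}[1]{\par\noindent{\it Proof of #1.}}{\qed}

\newcommand{\AND}{{\tt AND}}
\newcommand{\OR}{{\tt OR}}
\newcommand{\Fand}{F_{and}}
\newcommand{\For}{F_{or}}
\newcommand{\bFand}{\bar{F}_{and}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The AND-OR Game: A Short Proof of the Equilibrium Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \AND-\OR\ game two items are sold by simultaneous first price
auctions to a bidder with value $1$ for the pair and a bidder with
value $v$ for any one item. Hassidim, Kaplan, Mansour and Nisan
determined all its mixed Nash equilibria when $v>1/2$ and ties are
broken item by item. We give a short, self-contained proof of their
theorem, with no case analysis of gaps or atoms in the bid
distributions. The same proof covers $m\ge 2$ items, provided that $v$
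and the maximum allowed bid both exceed $1/m$.
\end{abstract}

\section{Introduction}

A market with indivisible items need not have Walrasian prices. One
can still sell the items, each in its own first price auction, and ask
what the equilibria of the resulting game predict. Its pure equilibria
correspond to Walrasian equilibria \cite{Bik99,HKMN11}, so in a market
without Walrasian prices the bidders have to randomize.

The \AND-\OR\ game is a basic market of this kind. There are two
items. The \AND\ player has value $1$ for the pair and no value for
less, and the \OR\ player has value $v>1/2$ for any nonempty bundle.
Hassidim, Kaplan, Mansour and Nisan found a mixed equilibrium of this
game \cite{HKMN11}, and then proved that it is essentially unique when
ties are broken item by item \cite{HKMN12,HKMN16}. The only freedom is
in how \AND\ correlates his two bids when they are positive.

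The proof in \cite{HKMN12} first finds the supports of an unknown
equilibrium and then solves the indifference equations on them. Most
of its eleven lemmas go to the supports. They exclude gaps, compare the
lowest bids of the two players, handle atoms at those bids, and place
\AND\ on the diagonal, in several cases according to who has an atom
and who wins the tie.

Here we prove the whole theorem without these steps. We sort the bids
of \AND\ by quantile. His top quantiles show that \OR\ has utility at
least $v-1/2$. His bottom quantiles show that his own utility is zero
and that \OR\ bids on only one item. The two utilities then imply that
both players bid, in distribution, at least as high as in the known
equilibrium. Finally, one deviation of \AND, to his known strategy,
turns both comparisons into equalities. The argument also extends to
more than two items (Section~\ref{s:many}).

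\smallskip
\noindent{\bf Related Work:}
The closest work is \cite{HKMN12}, and we keep several of its ideas:
making the bids of \AND\ maximally correlated, using this to show that
one bid of \OR\ is redundant, and the deviation that determines the
atom at the origin. Our check that the stated strategies are equilibria
follows \cite{HKMN11,HKMN12}. All of these are proved below. What is
new is the use of the extreme quantiles to find the utilities first,
and the comparison that replaces the study of supports. Our remarks on
the earlier proof refer to \cite{HKMN12}. We have seen only the
abstract of the journal version \cite{HKMN16}, which also concerns two
items, and we know of no other proof.

Christodoulou et al.\ \cite{CKST} bound the Price of Anarchy of
simultaneous first price auctions. In their Lemmas~3.2 and~3.3 the
equilibrium utility of a bidder gives an upper bound on the
distribution function of the opposing bid. We use this standard
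inequality in Lemma~\ref{lem:top}.

Kovenock, Roberson and Sheremeta \cite{KRS} study an all-pay relative
of the game, in which a defender must hold every target and an attacker
needs only one. There too the attacker, in equilibrium, bids on at most
one target.

\section{The \AND-\OR\ Game: Model and Notation}\label{s:model}

The players simultaneously submit bids in $[0,H]^2$, one coordinate for
each item. Each item goes to the higher bidder, at the price of the
winning bid. Utility is value minus payment, and $u_{and},u_{or}$
denote expected utilities. We identify a mixed strategy with its joint
cumulative distribution function (CDF), and write $X=(X_1,X_2)\sim\Fand$
and $Y=(Y_1,Y_2)\sim\For$ for the bids of \AND\ (he) and \OR\ (she).

As in \cite{HKMN12}, the tie breaking rule may be randomized, but on
each item it ignores the bids for the other item. Formally, the winner
of a tie is a measurable function of the item, the tied bid and a
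random seed $\omega$, where $X$, $Y$ and $\omega$ are independent. It
follows that expected payments depend only on the marginal
distributions of the bids.

We assume $v>1/2$ and $H>1/2$. The condition on $H$ is needed: if
$H=1/2$ and ties favor \AND, it is an equilibrium for both players to
bid $(1/2,1/2)$.

Define two CDFs by
\[
F^*(t)=\frac{v-1/2}{v-t},\qquad G^*(t)=\frac{t}{1-t}
\qquad (0\le t\le 1/2),
\]
and $F^*(t)=G^*(t)=1$ for $t>1/2$. The only atom of $F^*$ is at $0$,
and $G^*$ has none. The strategies of \cite{HKMN11} are as follows.
\begin{itemize}
\item In $\Fand^*$, \AND\ draws $Z\sim F^*$ and bids $(Z,Z)$.
\item In $\For^*$, \OR\ picks an item uniformly at random, bids on it
according to $G^*$, and bids $0$ on the other item.
\end{itemize}

\section{Characterizing the Mixed Equilibria}

\begin{theorem}[\cite{HKMN12}]\label{thm:main}
Let $v>1/2$ and $H>1/2$, and fix a tie breaking rule as in
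Section~\ref{s:model}. Then $(\Fand,\For)$ is a Nash equilibrium
exactly when
\begin{enumerate}
\item $\For=\For^*$, and
\item both marginals of $\Fand$ are $F^*$, and $\Fand(0,0)=F^*(0)$.
\end{enumerate}
Every such $\Fand$ is weakly dominated by $\Fand^*$. All equilibria
have the same distribution of allocations and the same expected payment
and utility for each player, and hence the same expected revenue and
social welfare.
\end{theorem}

Section~\ref{s:sort} sorts the bids of \AND. Sections~\ref{s:top}
and~\ref{s:bottom} examine his top and bottom quantiles, and
Section~\ref{s:exact} derives the two distributions.
Section~\ref{s:finish} treats the atom at the origin, the converse, and
the outcomes.

\subsection{\AND\ Can Sort His Bids}\label{s:sort}

Take any pair of strategies. Let $F_i$ be the CDF of $X_i$, and for
$0<s<1$ let
\[
q_i(s)=\min\{t : F_i(t)\ge s\},\qquad q(s)=(q_1(s),q_2(s)).
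\]
If $U$ is uniform on $(0,1)$, the bid $q(U)$ has the same marginals as
$X$. Its distribution $\bFand$ is the classical quantile coupling,
called maximally correlated in \cite{HKMN12}. Let
\[
P_i=\Pr[\mbox{\OR\ wins item $i$}\mid Y,\omega],
\qquad\mbox{so that}\quad P_i\le F_i(Y_i).
\]
Let $I$ be the item with the larger $P_i$ (item $1$ if they are equal),
and let $J$ be the other item. Thus $P_i$, $I$ and $J$ are functions of
$(Y,\omega)$, and we keep these functions fixed when \AND\ deviates.

Given $(Y,\omega)$, the values of $s$ for which $q_i(s)$ loses item $i$
form an initial segment of $(0,1)$, and its length is $P_i$. Hence,
whatever the tie breaking rule,
\begin{equation}\label{eq:threshold}
\mbox{the bid $q(s)$ loses item $i$ if $s<P_i$, and wins it if $s>P_i$.}
\end{equation}

\begin{lemma}\label{lem:sort}
For every pair of strategies,
\begin{equation}\label{eq:gain}
u_{and}(\bFand,\For)-u_{and}(\Fand,\For)
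=\Pr[\mbox{\OR\ wins some item}]-\E[P_I]\ge 0,
\end{equation}
where the probability refers to $(\Fand,\For)$. In an equilibrium, \OR\
wins some item with probability $\E[P_I]$, and $q(s)$ is a best
response for almost every $s$.
\end{lemma}

\begin{proof}
The two strategies of \AND\ have the same expected payment, and by
\eqref{eq:threshold} the bid $q(U)$ wins both items with probability
$1-\E[P_I]$. This gives the identity. The inequality holds because
$\E[P_I]$ is the probability that \OR\ wins item $I$. In an equilibrium
\AND\ cannot gain, so both sides are zero. Then $\bFand$ is a best
response, and so is almost every bid drawn from it. \qed
\end{proof}

In Sections~\ref{s:top}--\ref{s:exact} we fix an equilibrium
$(\Fand,\For)$. Let $a$ be the utility of \AND\ and $b$ the utility of
\OR. Both are nonnegative, since the bid $(0,0)$ costs nothing.

\subsection{\OR\ Gets at Least $v-1/2$}\label{s:top}

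\begin{lemma}\label{lem:top}
We have $b\ge v-1/2$, and $(v-t)F_i(t)\le b$ for each item $i$ and all
$t\in[0,H]$.
\end{lemma}

\begin{proof}
For $t\le 1/2$ and small $\epsilon>0$, \OR\ can bid $t+\epsilon$ on
item $i$ and $0$ on the other item, and get at least
$(v-t-\epsilon)F_i(t)$. So $(v-t)F_i(t)\le b$ for $t\le 1/2$. It
remains to show that $F_i(1/2)=1$ for some $i$. This gives
$b\ge v-1/2$, which in turn covers all $t>1/2$.

Suppose not. Then both coordinates of $q(s)$ exceed $1/2$ for all $s$
close to $1$. Such a bid has a negative payoff whenever it wins
anything. By Lemma~\ref{lem:sort} almost all of these bids have utility
$a\ge0$, so they almost surely win nothing. Letting $s\to1$ and using
\eqref{eq:threshold}, we get $P_1=P_2=1$ and $Y_1,Y_2>1/2$ almost
surely. Thus \OR\ always wins and pays for both items, and she gains by
lowering her second bid to $0$. This is a contradiction. \qed
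\end{proof}

\subsection{\AND\ Gets Zero and \OR\ Bids on One Item}\label{s:bottom}

\begin{lemma}\label{lem:bottom}
We have $a=0$, and almost surely $(v-Y_I)P_I=b$ and $Y_J=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sort} the expected value that \OR\ obtains is
$v\,\E[P_I]$. Subtracting her payments,
\[
b=\E\bigl[(v-Y_I)P_I-Y_JP_J\bigr].
\]
Since $0\le P_I\le F_I(Y_I)$, Lemma~\ref{lem:top} gives
$(v-Y_I)P_I\le b$. So almost surely $(v-Y_I)P_I=b$ and $Y_JP_J=0$. In
particular $P_I\ge b/v>0$.

Choose $s<b/v$ such that $q(s)$ is a best response. By
\eqref{eq:threshold} this bid almost surely loses item $I$, and so
obtains no value. As its utility is $a\ge0$, we conclude that $a=0$ and
that it almost surely pays nothing. But when $Y_J>0$ we have $P_J=0$,
so $q(s)$ wins item $J$ and pays at least $Y_J$. Hence $Y_J=0$ almost
surely. \qed
\end{proof}

\subsection{The Bid Distributions}\label{s:exact}

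Let $G_i(t)=\Pr[I=i,\ Y_i\le t]$ and $\alpha_i=\Pr[I=i]$. Since
$Y_J=0$, the functions $G_1,G_2$ determine $\For$, and $G_1=G_2=G^*/2$
implies $\For=\For^*$.

\begin{lemma}\label{lem:bounds}
We have $b=v-1/2$ and $\alpha_1=\alpha_2=1/2$. Moreover $F_i\le F^*$
and $G_i\le G^*/2$ for each item $i$.
\end{lemma}

\begin{proof}
For $t\le1/2$ and small $\epsilon>0$, let \AND\ bid $t+\epsilon$ on
item $i$ and $\epsilon$ on the other item. He almost surely wins item
$J$. When $I\ne i$ he pays $t+\epsilon$ for item $i$. When $I=i$,
winning item $i$ completes his bundle and adds $1-t-\epsilon>0$ to his
payoff, and this happens at least when $Y_i\le t$. The other item costs
him at most $\epsilon$. Since $a=0$, letting $\epsilon\to0$ gives
\begin{equation}\label{eq:G}
(1-t)\,G_i(t)\le t\,(1-\alpha_i)\qquad(0\le t\le 1/2).
\end{equation}

Put $h=v-b$. By Lemmas~\ref{lem:top} and~\ref{lem:bottom}, almost surely
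$Y_I\le h\le 1/2$. So $G_i(h)=\alpha_i$, and \eqref{eq:G} at $t=h$ says
that $\alpha_i\le h$. Then $1=\alpha_1+\alpha_2\le 2h\le 1$, which
forces $\alpha_1=\alpha_2=h=1/2$. With these values, Lemma~\ref{lem:top}
and \eqref{eq:G} are the two stated bounds for $t\le 1/2$. For larger
$t$ the bounds are trivial. \qed
\end{proof}

\begin{lemma}\label{lem:exact}
$F_1=F_2=F^*$ and $\For=\For^*$.
\end{lemma}

\begin{proof}
Let \AND\ deviate to $\Fand^*$. That is, he bids $(Z,Z)$ with
$Z=q^*(U)$, where $q^*$ is the quantile function of $F^*$. We estimate
his utility in two ways.

First, he wins no less often and pays no more than in the equilibrium.
By Lemmas~\ref{lem:bottom} and~\ref{lem:bounds} we have $P_I=F^*(Y_I)$,
so in the equilibrium he wins both items with probability
$1-\E[F^*(Y_I)]=\Pr[Z>Y_I]$. After the deviation he wins both whenever
$Z>Y_I$. As for payments, $F_i\le F^*$ gives $q_i\ge q^*$. The expected
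payment of a bid $t$ on item $i$ is strictly increasing in $t$, because
its winning probability is nondecreasing, and is at least
$\Pr[J=i]>0$ when $t>0$. So the deviation is strictly profitable unless
$q_1=q_2=q^*$ almost everywhere. Since it cannot be profitable,
\[
F_1=F_2=F^*\qquad\mbox{and}\qquad u_{and}(\Fand^*,\For)=a=0.
\]

Second, a bid $(t,t)$ with $t\le1/2$ pays $t$ for item $J$, and gains a
further $1-t$ only if $Y_I\le t$. Its utility is therefore at most
$(1-t)(G_1(t)+G_2(t))-t$. Since $t=(1-t)G^*(t)$, averaging gives
\[
0=u_{and}(\Fand^*,\For)\le
\E\Bigl[(1-Z)\sum_i\bigl(G_i(Z)-G^*(Z)/2\bigr)\Bigr].
\]
By Lemma~\ref{lem:bounds} each term of the sum is at most zero, so each
vanishes almost surely. As $Z$ has a positive density on $(0,1/2)$, we
get $G_i=G^*/2$ on a dense subset of that interval, and on all of
$[0,1/2)$ by right-continuity. From $1/2$ on, both sides equal $1/2$.
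\qed
\end{proof}

\subsection{Finishing the Proof}\label{s:finish}

\begin{proofof}{Theorem~\ref{thm:main}}
{\em Necessity.} After Lemma~\ref{lem:exact}, only the atom at the
origin remains. The bid $(\epsilon,\epsilon)$ gives \OR\ at least
$v\Pr[X_1=0\mbox{ or }X_2=0]-2\epsilon$. So the union of the events
$X_1=0$ and $X_2=0$ has probability at most $b/v=F^*(0)$. Each of them
alone has probability $F^*(0)$. Hence they coincide almost surely, and
$\Fand(0,0)=F^*(0)$.

\smallskip
{\em Sufficiency.} Let $\Fand$ satisfy condition 2. Then almost surely
\begin{equation}\label{eq:zeros}
X=(0,0)\quad\mbox{or}\quad X\in(0,1/2]^2.
\end{equation}
Against $\For^*$, a bid $x$ of \AND\ pays
$\frac12\sum_i x_i(1+G^*(x_i))$ in expectation. It wins both items with
probability at most $\frac12\sum_iG^*(x_i)$, with equality if its
coordinates are both positive or both zero. Therefore
\[
u_{and}(x,\For^*)\le\frac12\sum_i\bigl((1-x_i)G^*(x_i)-x_i\bigr)
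=\frac12\sum_i\min\{0,1-2x_i\}\le 0,
\]
with equality throughout for the bids in \eqref{eq:zeros}. So $\Fand$
is a best response.

Against $\Fand$, a bid $y$ of \OR\ pays $\sum_i y_iF^*(y_i)$ in
expectation, since $F^*$ has no atom above $0$. By \eqref{eq:zeros} and
the union bound, it wins some item with probability at most
$F^*(0)+\sum_i(F^*(y_i)-F^*(0))$. We have $(v-t)F^*(t)\le v-1/2$, with
equality for $t\le 1/2$. Therefore
\[
u_{or}(\Fand,y)\le\sum_i(v-y_i)F^*(y_i)-vF^*(0)\le v-1/2.
\]
The bids $(t,0)$ and $(0,t)$ with $0<t\le1/2$ get at least
$(v-t)F^*(t)=v-1/2$. So $\For^*$ is a best response.

\smallskip
{\em Domination.} Under condition 2 we have $\bFand=\Fand^*$. By
\eqref{eq:gain}, $\Fand^*$ does at least as well as $\Fand$ against
every strategy of \OR. Against a pure bid $y$ with positive coordinates
the gain in \eqref{eq:gain} is $\Fand^*(y)-\Fand(y)$. By
right-continuity it is positive for some such $y$, unless
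$\Fand=\Fand^*$.

\smallskip
{\em Outcomes.} All equilibria have the same marginals, and so the same
expected payments. Now condition on $(Y,\omega)$, and let $i$ be the
item on which \OR\ bids a positive amount. The winner of item $i$ is
determined by $X_i$. The winner of the other item is determined by
whether \AND\ bids $0$ on it, which by \eqref{eq:zeros} happens exactly
when $X_i=0$. Since $X_i\sim F^*$, the allocation has the same
distribution in all equilibria. Utilities, revenue and welfare are
determined by the allocation and the payments.
\end{proofof}

\section{More Than Two Items}\label{s:many}

Suppose there are $m\ge2$ items, \AND\ has value $1$ for the full set
only, and \OR\ has value $v$ for every nonempty set. The equilibrium of
\cite{HKMN11} for this game uses
\[
F^*(t)=\frac{v-1/m}{v-t},\qquad G^*(t)=\frac{(m-1)t}{1-t}
\qquad(0\le t\le 1/m).
\]
In $\Fand^*$, \AND\ places the same bid $Z\sim F^*$ on all items. In
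$\For^*$, \OR\ bids according to $G^*$ on a uniformly random item and
bids $0$ on the rest.

\begin{theorem}
Let $m\ge2$, $v>1/m$ and $H>1/m$, and let ties be broken item by item
as in Section~\ref{s:model}. Then $(\Fand,\For)$ is a Nash equilibrium
exactly when $\For=\For^*$, all $m$ marginals of $\Fand$ are $F^*$, and
$\Fand(0,\dots,0)=F^*(0)$. The statements of Theorem~\ref{thm:main} on
domination and outcomes also hold.
\end{theorem}

\begin{proof}
Repeat the proof with $1/m$ in place of $1/2$. Let $I$ be the first
item that maximizes $P_i$, and let $J$ range over the other $m-1$
items.

Lemma~\ref{lem:sort} is unchanged. So is Lemma~\ref{lem:top}, since a
bid of \AND\ with all coordinates above $1/m$ has a negative payoff
whenever it wins anything. In Lemma~\ref{lem:bottom} the term $Y_JP_J$
is summed over $J$. In Lemma~\ref{lem:bounds}, \AND\ bids $\epsilon$ on
every item other than $i$. This gives \eqref{eq:G} again, and then
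$1=\sum_i\alpha_i\le mh\le1$, so $\alpha_i=h=1/m$, $F_i\le F^*$ and
$G_i\le G^*/m$. In Lemma~\ref{lem:exact} the bid $(t,\dots,t)$ pays
$(m-1)t=(1-t)G^*(t)$ for the items other than $I$. Its utility is thus
at most $(1-t)\sum_i(G_i(t)-G^*(t)/m)$, as required.

The bid $(\epsilon,\dots,\epsilon)$ of \OR\ shows that the $m$ events
$X_i=0$ coincide almost surely. The two bounds in the proof of
sufficiency become
\begin{align*}
u_{and}(x,\For^*)&\le\frac1m\sum_i\bigl((1-x_i)G^*(x_i)-(m-1)x_i\bigr)\le0,\\
u_{or}(\Fand,y)&\le\sum_i(v-y_i)F^*(y_i)-(m-1)vF^*(0)\le v-1/m,
\end{align*}
with equality in the same cases. The argument for outcomes is
unchanged, and weak domination again follows from \eqref{eq:gain}. If
the gain there is zero against every bid $(t,\dots,t)$ with $t>0$, then
$\min_iX_i$ has the same distribution as each $X_i$. In that case all
the $X_i$ are equal almost surely, and $\Fand=\Fand^*$. \qed
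\end{proof}

\end{document}
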